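# Complex Squared Circuits Cannot Efficiently Simulate Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared circuits, including tensor network Born machines, model a probability distribution as the squared modulus of a tractable function. With real parameters they can be exponentially larger than ordinary mixtures. The known proofs fail for complex parameters, and it has remained open whether complex phases remove this weakness. We show that they do not. There is a mixture of $3n/2$ product distributions on $\{0,1\}^n$ for which every complex squared structured circuit has size $2^{\Omega(n)}$. The bound extends to sums of few squares. We also show that the bond dimension of a complex Born machine is not bounded by any function of the number of states of the hidden Markov model it represents. Finally, we study pointwise multiplicative approximation. For Gaussian mixtures, we determine the best factor achievable with a given number of polynomial-size squares, up to logarithmic terms. We also show that polynomially many squares approximate any monotone structured circuit within a factor of $1+\epsilon$.

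## 1 Introduction

A tractable probabilistic model must be nonnegative and must admit efficient marginalization. One way to ensure nonnegativity is to use only nonnegative parameters, as in mixtures, hidden Markov models (HMMs), and monotone probabilistic circuits. Another is to allow arbitrary parameters and square the output, as in Born machines [1, 2], positive semidefinite models [3], and squared circuits [4]. Squaring permits cancellation, which can make a model exponentially smaller than any monotone structured circuit for the same distribution [4]. It is natural to ask whether anything is lost in exchange.

For real parameters the answer is known. Glasser et al. [2] showed that a small HMM can require a very large real Born machine. Loconte et al. [5] and Wang and Van den Broeck [6] proved exponential lower bounds for real squared structured circuits. These results rest on the arithmetic of square roots of primes [7], which applies because a real square root is determined up to sign. A complex square root has a continuum of possible phases, and the hard matrices in those proofs have complex square roots of rank two. Complex parameters are also used in practice and often improve the fit [2, 5, 6]. Two questions have therefore remained open, to our knowledge. Can complex squared circuits simulate monotone structured circuits with polynomial overhead? And is the complex bond dimension bounded by *any* function of the nonnegative one [2]?

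In this paper, we answer both questions in the negative. Our main result is an exponential lower bound on Boolean variables that holds for every circuit structure and every choice of phases. The proof differentiates a supposed square root with respect to the mixture weights, and shows that the resulting identities are incompatible with low rank. We then give two-state HMMs whose complex bond dimension is unbounded. For Gaussian mixtures, we show that a separation survives even a large multiplicative error. On the positive side, we show that sums of polynomially many squares approximate all monotone structured circuits.

## 2 Background: monotone and squared circuits

A *vtree* is a rooted binary tree whose leaves are the $n$ variables. Write $x_v$ for the variables below node $v$. A *structured circuit of width $r$* assigns to each node a vector-valued function $\psi_v(x_v)$ with at most $r$ coordinates. The functions at the leaves are arbitrary. At a node with children $v',v''$,
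$$
\psi_v=W_v(\psi_{v'}\otimes\psi_{v''})
$$
for a weight matrix $W_v$. The output $\psi$ at the root is scalar. Width is polynomially equivalent to the usual size of a smooth structured-decomposable circuit: size $s$ gives width $O(s)$, and width $r$ gives size $O(nr^3)$.

Our lower bounds use one property of this model. For each node $v$, the output is linear in $\psi_v$. So if $x$ denotes the variables below $v$ and $y$ the remaining ones, then
$$
\psi(x,y)=\sum_{a=1}^r\alpha_a(x)\beta_a(y). \tag{1}
$$
We say that $\psi$ has rank at most $r$ across this cut. Every vtree with $n\ge2$ has a *balanced* cut, with at least $n/3$ variables on each side.

A circuit is *monotone* if its weights and leaf functions are nonnegative. A mixture of $k$ product distributions is a monotone circuit of width $k$ on any vtree. A *sum of $m$ squares of width $r$* is a function
$$
q=\psi_1^2+\dots+\psi_m^2,
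$$
where the $\psi_l$ are real circuits of width $r$ on a common vtree [5]. A *complex squared circuit* computes $|\psi|^2$ for a circuit with complex weights and leaf functions. If it has width $r$, then separating real and imaginary parts makes it a sum of two squares of width $2r$.

Path-shaped vtrees give matrix product states $\psi(z)=\alpha^TA_1(z_1)\cdots A_n(z_n)\beta$, and the size of the matrices is called the *bond dimension*. The function $|\psi|^2$ is a *Born machine*. A matrix product state with nonnegative entries is, after normalization, a time-inhomogeneous HMM that emits on its transitions. We ignore normalizing constants, since they can be absorbed into the weights.

The following elementary construction explains why existing lower bound methods do not apply. It uses conic combinations of square-root densities, as in [8].

**Proposition 1.** *Let $p=\sum_{i=1}^kp_i$, where each $p_i$ is a product of nonnegative univariate functions. For every $m$ there is a sum $q$ of $m$ squares of width $\lceil k/m\rceil$ such that $p\le q\le\lceil k/m\rceil\,p$.*

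Taking $m=1$ shows that one small square can have the same support as $p$, so zero patterns alone give no obstruction. Taking $m=k$ represents $p$ exactly, so bounds on positive semidefinite rank [7, 9] give none either. Taking $m=k=2$ gives the identity $a_x+b_y=|\sqrt{a_x}+\mathrm i\sqrt{b_y}|^2$, which disposes of the matrices used in the real case. A lower bound must therefore use both the values of $p$ and the fact that there are few squares. For a single cut, the quantity to be bounded is the *phaseless rank* of $\sqrt p$ [10].

## 3 An exponential separation on Boolean variables

### 3.1 Construction and lower bound

For some constant $h>0$ and every large even $n$, there is a 3-regular graph $G=([n],E)$ in which every set $S$ of at most $n/2$ vertices has at least $h|S|$ outgoing edges [11]. Given positive edge weights $t$, define
$$
P_t(z)=\sum_{\{a,b\}\in E}t_{ab}\,z_az_b,\qquad z\in\{0,1\}^n. \tag{2}
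$$
To sample from this distribution, choose an edge with probability proportional to its weight, set its endpoints to one, and draw the other bits uniformly. Thus $P_t$ is a mixture of $3n/2$ product distributions.

**Theorem 2.** *Suppose the weights $t_{ab}$ are algebraically independent over $\mathbb Q$, which holds for almost every $t$. If $P_t$ is a sum of $m$ squares of width $r$ on any vtree, then*
$$
r\ge\frac{2^{cn/m^2}}{8m^2},\qquad c=\frac h{624}.
$$
*In particular, every complex squared structured circuit for $P_t$ has size $2^{\Omega(n)}$. The same conclusion holds on an open dense set of positive weight vectors, and hence for some positive integer weights.*

For complex squared circuits the bound is optimal up to the constant in the exponent, because every function on $\{0,1\}^n$ has bond dimension at most $2^{n/2}$. The theorem also separates few squares from many. The function $P_t$ is a sum of $3n/2$ squares of width one, but it needs superpolynomial width whenever $m=o(\sqrt{n/\log n})$.

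The proof has three steps. First, we restrict $P_t$ to a weighted Hamming distance between the two sides of a balanced cut. Second, we differentiate with respect to the weights. This expresses $m+1$ independent linear functions as combinations of the $m$ functions $\psi_l$, with coefficients of low rank. Both steps are carried out in Section 3.2. Third, Lemma 7 in Appendix A.2 shows that such combinations cannot exist on a large grid.

The first step is a standard use of expanders in circuit lower bounds [12, 4]. The other two adapt a familiar argument about polynomials: $\sum_l\psi_l^2$ is singular wherever all the $\psi_l$ vanish, and a nonempty zero set of $m$ polynomials has codimension at most $m$. See [13] for a use of this argument in algebraic complexity. Here the domain is finite and the $\psi_l$ are arbitrary low-rank functions, so we need substitutes for both differentiation and codimension.

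### 3.2 Differentiating with respect to the mixture weights

Suppose $P_t=\sum_{l=1}^m\psi_l^2$, and fix a balanced cut across which each $\psi_l$ has rank at most $r$. At least $hn/3$ edges cross the cut. For each edge of $G$, at most 13 edges touch one of its endpoints or one of their neighbors. Greedy selection therefore gives an induced matching of $\nu\ge hn/39$ crossing edges. Set
$$
k=m+1,\qquad b=\lfloor\nu/(2k)\rfloor,\qquad N=2^b.
$$
Label $2kb$ of the matching edges by $(i,j,+)$ and $(i,j,-)$, for $1\le i\le k$ and $0\le j<b$. Denote their weights by $t_{ij}^\pm$.

Let $x,y\in\{0,\dots,N-1\}^k$, and write $x_{ij}$ and $y_{ij}$ for the $j$th binary digits of $x_i$ and $y_i$. Assign the endpoints of the labeled edges as follows, and set every other variable to zero.

| Edge | Endpoint on the first side | Endpoint on the second side |
|---|---|---|
| $(i,j,+)$ | $x_{ij}$ | $1-y_{ij}$ |
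| $(i,j,-)$ | $1-x_{ij}$ | $y_{ij}$ |

Since the matching is induced, no other edge contributes to (2). Hence
$$
\sum_{l=1}^m\psi_l(x,y)^2=\sum_{i,j}\Big(t_{ij}^+\,x_{ij}(1-y_{ij})+t_{ij}^-\,(1-x_{ij})y_{ij}\Big). \tag{3}
$$
The right side vanishes when $x=y$. As the $\psi_l$ are real,
$$
\psi_l(x,x)=0\qquad\text{for all }l\text{ and }x. \tag{4}
$$

A *derivation* of $\mathbb R$ is a $\mathbb Q$-linear map $D:\mathbb R\to\mathbb R$ satisfying $D(\alpha\beta)=\alpha D\beta+\beta D\alpha$. Any assignment of real values to an algebraically independent set extends to a derivation [14, Ch. VIII, §5]. For each $i$, choose a derivation $D_i$ with $D_it_{ij}^\pm=\pm2^j$ for all $j$, and with $D_i$ equal to zero on every other weight.

For fixed $x$ and $y$, equation (3) is an equality between real numbers, so we may apply $D_i$ to it. Using $x_{ij}(1-y_{ij})-(1-x_{ij})y_{ij}=x_{ij}-y_{ij}$, we obtain
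$$
x_i-y_i=\sum_{l=1}^m2\,\big(D_i\psi_l(x,y)\big)\,\psi_l(x,y),\qquad i=1,\dots,k. \tag{5}
$$
The coefficients in (5) have low rank. Indeed, if $\psi_l(x,y)=\sum_{a\le r}\alpha_{la}(x)\beta_{la}(y)$, then
$$
D_i\psi_l(x,y)=\sum_{a\le r}\Big(\big(D_i\alpha_{la}(x)\big)\beta_{la}(y)+\alpha_{la}(x)\,D_i\beta_{la}(y)\Big). \tag{6}
$$

In a polynomial ring, (4) and (5) would already be contradictory, because a proper ideal with $m$ generators cannot contain $m+1$ independent linear forms. Lemma 7 shows that the contradiction persists for low-rank functions on a grid.

## 4 Monotone models of constant width

The mixture in Theorem 2 has a growing number of components. It therefore leaves open whether the complex bond dimension is bounded by some rapidly growing function of the nonnegative one. To rule this out, we first pass to continuous variables.

Say that a function has *finite rank* if it is a finite sum of products of univariate functions. No regularity is assumed. Every finite sum-product circuit with univariate inputs computes such a function, whether or not it is structured.

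**Theorem 3.** *If $x_1+\dots+x_k=\sum_{l=1}^m\psi_l(x)^2$ on $(0,1]^k$ for real functions $\psi_l$ of finite rank, then $m\ge k$.*

The choice $\psi_l=\sqrt{x_l}$ shows that this is sharp. The Gaussian mixture $\frac1k\sum_i\mathcal N(e_i,I_k)$ has density proportional to $e^{-\|x\|^2/2}\sum_ie^{x_i}$, so it too needs exactly $k$ squares. In particular, there is a mixture of three Gaussians that no finite complex squared circuit represents. A compactness argument transfers the result to binary variables.

**Corollary 4.** *The function*
$$
Q_T(z)=3+\sum_{i=1}^3\sum_{j=0}^{T-1}2^jz_{ij},\qquad z\in\{0,1\}^{3T},
$$
*with variables ordered lexicographically by $(i,j)$, has nonnegative bond dimension at most two. The smallest bond dimension of a complex Born machine for $Q_T$ in the same order tends to infinity with $T$.*

In the terminology of [2], the complex Born rank is not bounded by any function of the nonnegative tensor-train rank. The purification rank is at most the nonnegative tensor-train rank [2], so no function of the purification rank bounds it either.

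## 5 Sums of squares as pointwise approximations

We now ask only that $p\le q\le Kp$ everywhere. This guarantees that, after normalization, every marginal and conditional probability is correct within a factor of $K$. For Gaussian mixtures, Proposition 1 is nearly optimal, even against circuits with cancellation and arbitrary leaf functions.

**Theorem 5.** *Let $p=\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,I_{3k})$ with all $\pi_i>0$. Suppose that every $k$ columns of the $k\times3k$ matrix with rows $\mu_i$ are linearly independent, which holds for almost all means. If $q$ is a sum of $m$ squares of width $r$ and $p\le q\le Kp$ everywhere, then*
$$
mK\ge\frac{k}{192\,\log_2^2(2mr)}.
$$

For $m\le k$ and polynomial width, the best factor is therefore $k/m$, up to a factor of $O(\log^2k)$. A complex squared circuit needs size $2^{\Omega(\sqrt k)}$ to achieve any constant factor. It needs superpolynomial size even to achieve the factor $k^{0.99}$.

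Theorem 5 shows that an accurate polynomial-size simulation needs a nearly linear number of squares. For a deep monotone circuit, expanding into a mixture would give exponentially many. The next result shows that polynomially many suffice.

**Theorem 6.** *Let $p$ be a monotone structured circuit of width $k$ on $n\ge2$ variables, and let $\epsilon\in(0,1)$. For some $m=O(n^3k\epsilon^{-2}\log n)$, there is a sum $q$ of $m$ squares of width $km$ on the same vtree such that $p\le q\le(1+\epsilon)p$ everywhere.*

The proof represents each gate by a vector whose squared norm approximates the value of the gate, and compresses these vectors at every node. It combines the recursive tensor sketches of [15] with uniform sketching of polynomial images, as studied in [16].

## 6 Conclusion

Complex parameters do not allow squared structured circuits to simulate monotone ones efficiently. The overhead is exponential for a simple mixture on Boolean variables, and it is unbounded for two-state HMMs. For Gaussian mixtures the obstruction persists under pointwise approximation, and polynomially many squares remove it.

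These results have limits. Theorem 2 concerns exact representation and gives no bound on the bit length of the integer weights. Theorem 5 uses points far in the tails, so it implies no lower bound in total variation or Kullback–Leibler divergence. We also do not determine whether polynomially many squares can simulate every monotone structured circuit exactly.

## A Proofs

### A.1 Proof of the elementary upper bound

*Proof of Proposition 1.* Split the components into $m$ possibly empty groups $I_l$ of size at most $\lceil k/m\rceil$, and set $\psi_l=\sum_{i\in I_l}\sqrt{p_i}$. Each $\sqrt{p_i}$ is a product function, which gives the stated width. By nonnegativity and Cauchy–Schwarz,
$$
\sum_{i\in I_l}p_i\le\psi_l^2\le\lceil k/m\rceil\sum_{i\in I_l}p_i.
$$
Summing over $l$ gives the result. ∎

### A.2 Algebraic tools for the exponential separation

The second step of the following proof is a degree-bounded version of the depth sensitivity of the Koszul complex [17, Ch. 17]. We give the argument in full.

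**Lemma 7.** *Let $k=m+1$ and $\mathcal G=\{0,\dots,N-1\}^k$. Let $u,v:\mathcal G\to\mathbb R^R$ have first coordinate equal to one. Suppose that $F_l$ and $C_{il}$, for $l\le m$ and $i\le k$, are bilinear forms on $\mathbb R^R\times\mathbb R^R$ such that for all $x,y\in\mathcal G$,*
$$
F_l(u(x),v(x))=0,\qquad x_i-y_i=\sum_{l=1}^mC_{il}(u(x),v(y))\,F_l(u(x),v(y)).
$$
*Then $N\le2(R+1)^{2k}$.*

*Proof.* Suppose that $N>2(R+1)^{2k}$.

**Step 1: an algebra that is free in low degrees.** Introduce indeterminates $X=(X_1,\dots,X_k)$ and $U=(U_1,\dots,U_R)$. Let $L$ be the real span of the monomials $X_iU_1^2$ and $U_aU_{a'}$. Let $I\subseteq L$ be the subspace of polynomials that vanish at $(x,u(x))$ for every $x\in\mathcal G$. Define
$$
A=\mathbb R[X,U]/(I)=\bigoplus_{d\ge0}A_d,
$$
graded by degree in $U$. Define $L'$, $I'$, and $B=\bigoplus_dB_d$ in the same way, using indeterminates $Y,V$ and the function $v$.

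The polynomial
$$
H_i=(X_i-Y_i)U_1^2V_1^2-\sum_lC_{il}(U,V)F_l(U,V)
$$
lies in $L\otimes L'$ and vanishes at every point $(x,u(x),y,v(y))$. Evaluation embeds $L/I$ and $L'/I'$ into $\mathbb R^{\mathcal G}$, so it embeds their tensor product into $\mathbb R^{\mathcal G\times\mathcal G}$. Hence $H_i\in I\otimes L'+L\otimes I'$, and $H_i=0$ in $A\otimes_{\mathbb R}B$.

As an $\mathbb R[X]$-module, $A_d$ is the cokernel of a matrix whose entries have degree at most one in $X$. Its rows are indexed by the monomials of degree $d$ in $U$. Its columns are the products of a basis of $I$ with the monomials of degree $d-2$.

For each $d\le2k$, choose a minor of this matrix that is a nonzero polynomial and has the largest possible order. If the matrix has rank zero, take the empty minor $1$. Do the same for $B_d$. Substitute $X$ for $Y$ and multiply all the chosen minors. The result is a nonzero polynomial of degree at most
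$$
2\binom{R+2k}{2k}\le2(R+1)^{2k}<N.
$$
It is therefore nonzero at some point $x^*\in\mathcal G$.

Let $\mathcal O$ be the ring of real rational functions of $(X,Y)$ that are defined at $(x^*,x^*)$. Each chosen minor is a unit in $\mathcal O$, and all larger minors vanish identically. Row and column operations over $\mathcal O$ thus reduce each matrix to an identity block padded with zeros. It follows that $A_d\otimes_{\mathbb R[X]}\mathcal O$ and $B_d\otimes_{\mathbb R[Y]}\mathcal O$ are free for $d\le2k$. Set
$$
\mathcal A_d=(A_d\otimes_{\mathbb R[X]}\mathcal O)\otimes_{\mathcal O}(B_d\otimes_{\mathbb R[Y]}\mathcal O),\qquad\mathcal A=\bigoplus_{d\ge0}\mathcal A_d.
$$
This is a commutative graded $\mathcal O$-algebra. The elements $e=U_1V_1$, $F_l$, and $C_{il}$ have degree one.

Write $z_i=X_i-Y_i$ and $\mathfrak z_j=(z_1,\dots,z_j)\subset\mathcal O$, with $\mathfrak z_0=0$. The algebra has three properties.

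- **(a)** For every $i$, we have $z_ie^2=\sum_lC_{il}F_l$.
- **(b)** For $j<k$ and $d\le2k$, multiplication by $z_{j+1}$ is injective on $\mathcal A_d/\mathfrak z_j\mathcal A_d$. Indeed, this module is free over the integral domain $\mathcal O/\mathfrak z_j$, in which $z_{j+1}\ne0$.
- **(c)** Evaluation at $(x^*,u(x^*),x^*,v(x^*))$ is a ring homomorphism $\mathcal A\to\mathbb R$. It sends $e$ to one and every $F_l$ to zero.

**Step 2: $e^{2k}$ lies in the ideal generated by the $F_l$.** Let $\mathcal K_j=\mathcal A\otimes_{\mathbb R}\bigwedge^j\mathbb R^m$, and let $\mathbf b_1,\dots,\mathbf b_m$ be the standard basis of $\mathbb R^m$. The Koszul differential $\partial:\mathcal K_j\to\mathcal K_{j-1}$ is the $\mathcal A$-linear map determined by
$$
\partial\mathbf b_l=F_l,\qquad\partial(c\wedge\omega)=(\partial c)\,\omega-c\wedge\partial\omega\quad(c\in\mathcal K_1),
$$
with $\partial=0$ on $\mathcal K_0$. It satisfies $\partial^2=0$ and raises the degree of coefficients by one.

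Put $c_i=\sum_lC_{il}\mathbf b_l$, so that $\partial c_i=z_ie^2$ by (a). Let $\omega_0=1$ and $\omega_j=c_j\wedge\dots\wedge c_1$. The coefficients of $\omega_j$ have degree $j$, and
$$
\partial\omega_{j+1}\equiv z_{j+1}e^2\omega_j\pmod{\mathfrak z_j}. \tag{7}
$$
We claim that for each $j=k,k-1,\dots,0$, there is $\beta_j\in\mathcal K_{j+1}$ with
$$
e^{2(k-j)}\omega_j\equiv\partial\beta_j\pmod{\mathfrak z_j}. \tag{8}
$$
For $j=k$, we have $\omega_k=0$ because $k>m$, so we may take $\beta_k=0$.

Suppose (8) holds for $j+1$. Then for some $\gamma\in\mathcal K_{j+1}$,
$$
e^{2(k-j-1)}\omega_{j+1}\equiv\partial\beta_{j+1}+z_{j+1}\gamma\pmod{\mathfrak z_j}.
$$
By taking homogeneous components, we may assume that the coefficients of $\gamma$ have degree $2k-j-1$. Applying $\partial$ and using (7) gives
$$
z_{j+1}e^{2(k-j)}\omega_j\equiv z_{j+1}\partial\gamma\pmod{\mathfrak z_j}.
$$
The coefficients on both sides have degree $2k-j\le2k$. By (b) we may cancel $z_{j+1}$, which proves (8) with $\beta_j=\gamma$.

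For $j=0$, equation (8) says that $e^{2k}$ is an $\mathcal A$-linear combination of $F_1,\dots,F_m$. Applying (c) gives $1=0$, a contradiction. ∎

*Proof of Theorem 2.* We use the notation of Section 3.2. Let $u(x)$ list the numbers $1$, $\alpha_{la}(x)$, and $D_i\alpha_{la}(x)$. Define $v(y)$ in the same way from the $\beta_{la}$. Both vectors have length
$$
R=1+(k+1)mr=1+m(m+2)r.
$$
By (6), the functions $\psi_l$ and $2D_i\psi_l$ are bilinear forms in $u(x)$ and $v(y)$. Equations (4) and (5) are then the hypotheses of Lemma 7, so $2^b\le2(R+1)^{2k}$. Since $b\ge\nu/(2k)-1$, $2\le k\le2m$, and $\nu\ge hn/39$,
$$
5m^2r\ge R+1\ge2^{(b-1)/(2k)}\ge2^{\nu/(4k^2)-1/2}\ge2^{hn/(624m^2)-1/2}.
$$
This proves the stated bound, as $5\sqrt2<8$. For a complex squared circuit of width $r$, apply it with two squares of width $2r$.

For the final claim, fix $n$. Only finitely many pairs $(m,r)$ of positive integers violate the bound, and there are finitely many balanced cuts. For each such pair and cut, consider the set of positive $t$ for which $P_t$ is a sum of $m$ squares of functions of rank at most $r$ across the cut. This set is closed in the positive orthant, because $|\psi_l|\le\sqrt{P_t}$ and bounded rank is a closed condition. We have shown that it contains no vector with algebraically independent entries. The complement of the union of these sets is therefore open and dense. It contains a rational vector, which we can scale to an integer vector. ∎

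### A.3 Proofs for models of constant width

*Proof of Theorem 3.* Write $\psi=(\psi_1,\dots,\psi_m)$. Finite rank means that
$$
\psi(x)=\Lambda(u_1(x_1),\dots,u_k(x_k))
$$
for a multilinear map $\Lambda$ and arbitrary functions $u_i:(0,1]\to\mathbb R^R$.

We first make the $u_i$ semialgebraic. Consider the pairs $(s,w)\in\mathbb R\times\mathbb R^R$ such that
$$
\|\Lambda(w,u_2(x_2),\dots,u_k(x_k))\|^2=s+x_2+\dots+x_k\quad\text{for all }x_2,\dots,x_k\in(0,1].
$$
They form a real algebraic set, by the Hilbert basis theorem. Its projection to the first coordinate contains $(0,1]$. By semialgebraic choice [18], we may replace $u_1$ with a semialgebraic function while preserving the identity. We repeat this for $u_2,\dots,u_k$ in turn.

A univariate semialgebraic function has a convergent Puiseux expansion to the right of zero [18]. So for some positive integer $D$, each $u_i(w_i^{2D})$ is a convergent Laurent series with finitely many negative powers, for small $w_i>0$. Consequently $\psi(w_1^{2D},\dots,w_k^{2D})$ is a Laurent series with exponents bounded below, and its squared norm is $\sum_iw_i^{2D}$.

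Let $\phi$ be the nonzero homogeneous component of lowest total degree in this series. It is a vector of real Laurent polynomials, so $\|\phi\|^2$ is nonzero and is the lowest component of the squared norm. Thus $\phi$ has degree $D$ and
$$
\sum_{l=1}^m\phi_l(w)^2=\sum_{i=1}^kw_i^{2D}. \tag{9}
$$
For the same reason, the lowest power of $w_i$ on the left of (9) is twice its lowest power in $\phi$. Hence $\phi$ has no negative powers, and the $\phi_l$ are homogeneous polynomials.

If $m<k$, these polynomials have a common zero $w\in\mathbb C^k\setminus\{0\}$. Differentiating (9) at that point gives $2Dw_i^{2D-1}=0$ for every $i$, a contradiction. ∎

*Proof of Corollary 4.* For the upper bound,
$$
Q_T(z)=\begin{pmatrix}1&3\end{pmatrix}\left[\prod_{i,j}\begin{pmatrix}1&2^jz_{ij}\\0&1\end{pmatrix}\right]\begin{pmatrix}0\\1\end{pmatrix}.
$$

Now suppose that $Q_T$ has a complex Born machine of bond dimension at most $r$ for infinitely many $T$. Put $x_i=2^{-T}(1+\sum_j2^jz_{ij})$. After rescaling, we obtain functions $\psi^{(T)}$ on dyadic grids in $(0,1]^3$ with $|\psi^{(T)}|^2=x_1+x_2+x_3$. The bits of each $x_i$ are consecutive, so $\psi^{(T)}$ has rank at most $r^2$ across the cut separating $x_i$ from the other two coordinates.

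Extend $\psi^{(T)}$ to $(0,1]^3$ by rounding each coordinate up to the grid. This preserves the rank bounds. The extended functions are uniformly bounded, so by Tychonoff's theorem they have a cluster point $\psi$ under pointwise convergence as $T\to\infty$.

The function $\psi$ satisfies $|\psi|^2=x_1+x_2+x_3$. It obeys the same rank bounds, because each minor involves only finitely many values. Its slices in the $i$th variable therefore span a finite-dimensional space $V_i$, and $\psi\in V_1\otimes V_2\otimes V_3$. The real and imaginary parts of $\psi$ thus have finite rank. This contradicts Theorem 3 with $m=2$ and $k=3$. ∎

### A.4 Proofs of the approximation bounds

*Proof of Theorem 5.* We reduce to a sparse polynomial on the Boolean cube, and then use a symmetrization argument in the style of [20].

**Step 1: change of variables.** Write $q=\|\psi\|^2$ with $\psi=(\psi_1,\dots,\psi_m)$. Take a balanced cut $(x,y)$, and let $\varphi$ denote the standard Gaussian density on either side. For suitable constants $\kappa_i$,
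$$
\frac{p(x,y)}{\varphi(x)\varphi(y)}=\sum_{i=1}^k\exp(\kappa_i+\mu_i'\cdot x+\mu_i''\cdot y),
$$
where $\mu_i'$ and $\mu_i''$ are the two parts of $\mu_i$.

Each side has at least $k$ variables. By the assumption on the means, for all $a,b\in\mathbb N^k$ we can choose $x(a)$ and $y(b)$ with $\kappa_i+\mu_i'\cdot x(a)=a_i$ and $\mu_i''\cdot y(b)=-b_i$ for every $i$. Evaluating $\psi/\sqrt{\varphi(x)\varphi(y)}$ at these points gives a function $\Psi:\mathbb N^k\times\mathbb N^k\to\mathbb R^m$. Each coordinate of $\Psi$ has rank at most $r$, and
$$
\sum_ie^{a_i-b_i}\le\|\Psi(a,b)\|^2\le K\sum_ie^{a_i-b_i}. \tag{10}
$$

**Step 2: a sparse polynomial.** Fix a nonprincipal ultrafilter on $\mathbb N$, and take all limits in this step along it. Every bounded sequence then has a limit.

For $z\in\{0,1\}^k$, define $f(z)$ as an iterated limit of $\Psi(a,b)$, with coordinate $1$ outermost and coordinate $k$ innermost. If $z_i=1$, set $b_i=a_i$ and apply $\lim_{a_i}$. If $z_i=0$, apply $\lim_{a_i}\lim_{b_i}$. These operations send $e^{a_i-b_i}$ to $z_i$. By (10), all the limits are finite, and with $|z|=\sum_iz_i$,
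$$
|z|\le\|f(z)\|^2\le K|z|. \tag{11}
$$

Given natural numbers $s_i^0,s_i^1,s_i^2$ for each $i$, consider the matrix indexed by $\xi,\eta\in\{0,1\}^k$ with entries
$$
\Psi_l\big((s_i^{\xi_i})_i,\,(s_i^{2-\eta_i})_i\big).
$$
It has rank at most $r$. Take iterated limits in the order $s_1^0,s_1^1,s_1^2,s_2^0,\dots,s_k^2$, listed from outermost to innermost.

In coordinate $i$, the row and column use the same variable exactly when $\xi_i=\eta_i=1$. Otherwise the row variable comes earlier in this order. Limits in unused variables have no effect, so the limiting entry is $f_l(\xi\wedge\eta)$, where $\wedge$ is the bitwise AND. The limiting matrix still has rank at most $r$.

Write $f_l(z)=\sum_Sc_S\prod_{i\in S}z_i$. The limiting matrix equals $Z\operatorname{diag}(c)Z^T$, where the matrix $Z_{\xi,S}=\prod_{i\in S}\xi_i$ is invertible. As in [19], it follows that $f_l$ has at most $r$ monomials. So at most $mr$ monomials occur in $f$.

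**Step 3: a univariate polynomial.** Let $\theta$ be uniform on $\{\pm m^{-1/2}\}^m$. By (11), $\|f(e_i)\|\ge1$. Khintchine's inequality gives $\mathbb E|\langle\theta,f(e_i)\rangle|\ge1/\sqrt{3m}$. By symmetry, there is a unit vector $\theta$ such that
$$
\sum_i\max\{0,\langle\theta,f(e_i)\rangle\}\ge\frac k{2\sqrt{3m}}.
$$
Let $J$ be a uniformly random subset of the indices with a positive term. With probability at least $1/2$, it retains at least half of this sum, because $J$ and its complement have the same law.

Set $d=\lfloor\log_2(mr)\rfloor+1$. The probability that $J$ contains all the variables of some monomial of $f$ of degree greater than $d$ is at most $mr2^{-d-1}<1/2$. Fix a set $J$ that retains half of the sum and contains no such monomial.

Let $g(\tau)=\mathbb E\langle\theta,f(z)\rangle$, where the $z_i$ are independent Bernoulli$(\tau)$ variables for $i\in J$ and are zero otherwise. Then $g$ is a polynomial of degree at most $d$. By (11), the choice of $J$, and Jensen's inequality,
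$$
g(0)=0,\qquad g'(0)\ge\frac k{4\sqrt{3m}},\qquad|g(\tau)|\le\sqrt{Kk\tau}\quad\text{on }[0,1].
$$
The polynomial $g(s^2)/s$ has degree less than $2d$ and is bounded by $\sqrt{Kk}$ on $[-1,1]$. Its derivative at zero is $g'(0)$. Bernstein's inequality gives $g'(0)\le2d\sqrt{Kk}$. Hence $k\le192\,mKd^2$, and the result follows from $d\le\log_2(2mr)$. ∎

The last lemma is a standard consequence of bounds on the Gaussian width. See [16] for results of this type.

**Lemma 8.** *Let $\xi:\mathbb R^a\to\mathbb R^b$ be a polynomial map of degree at most $n$, and let $\delta\in(0,1)$. There is a universal constant $C$ such that for every integer $m\ge Ca\delta^{-2}\log(2n)$, some linear map $\Gamma:\mathbb R^b\to\mathbb R^m$ satisfies*
$$
\|\xi(w)\|^2\le\|\Gamma\xi(w)\|^2\le(1+\delta)\|\xi(w)\|^2\qquad\text{for all }w.
$$

*Proof.* For each fixed $g\in\mathbb R^b$, the function $\langle g,\xi(w)\rangle$ is a polynomial of degree at most $n$ in $a$ parameters. The halfspaces $\{g:\langle g,\xi(w)\rangle>0\}$ therefore have VC dimension at most $V=O(a\log(2n))$ [21].

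By the covering bound for VC classes [22, Ch. 8], they have an $\eta$-net of size $(2/\eta)^{O(V)}$ in $L^1$ of the standard Gaussian measure, for every $\eta\in(0,1)$. This distance between two homogeneous halfspaces is the angle between their normals divided by $\pi$. So the set
$$
S=\{\xi(w)/\|\xi(w)\|:\xi(w)\ne0\}
$$
has Euclidean covering numbers $(2/\eta)^{O(V)}$. By Dudley's inequality, its Gaussian width is $O(\sqrt V)$.

The matrix deviation inequality [22, Ch. 9] now shows that an $m\times b$ standard Gaussian matrix $M$ satisfies
$$
\mathbb E\sup_{s\in S}\big|\|Ms\|-\sqrt m\big|=O(\sqrt V).
$$
For $C$ large enough, a suitable multiple of some realization of $M$ has the required property. ∎

*Proof of Theorem 6.* Set $\delta=\epsilon/(2n)$, and take the smallest $m$ allowed by Lemma 8 with $a=nk$. Replace each leaf function of the monotone circuit by the square of its own real parameter, and collect these parameters in $w\in\mathbb R^{nk}$. Write $p_{v,i}(w)$ for coordinate $i$ at node $v$, and $n_v$ for the number of leaves below $v$.

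We construct polynomial maps $\phi_{v,i}:\mathbb R^{nk}\to\mathbb R^m$ of degree at most $n_v$ such that
$$
p_{v,i}\le\|\phi_{v,i}\|^2\le(1+\delta)^{n_v-1}p_{v,i}. \tag{12}
$$
At a leaf, take the corresponding parameter times a fixed unit vector.

At an internal node, we have $p_{v,i}=\sum_{j,l}W_{ijl}\,p_{v',j}\,p_{v'',l}$ with $W_{ijl}\ge0$. Define
$$
\xi=\bigoplus_{j,l}\sqrt{W_{ijl}}\;\phi_{v',j}\otimes\phi_{v'',l}.
$$
This map has degree at most $n_v$. By induction, $p_{v,i}\le\|\xi\|^2\le(1+\delta)^{n_v-2}p_{v,i}$. Setting $\phi_{v,i}=\Gamma\xi$, with $\Gamma$ from Lemma 8, proves (12).

Finally, substitute the square roots of the original leaf functions for $w$. Each node holds at most $km$ real functions, which are bilinear in those of its children. The $m$ coordinates at the root are thus structured circuits of width $km$. By (12), the sum of their squares lies between $p$ and $(1+\delta)^{n-1}p\le(1+\epsilon)p$. ∎
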